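# The Cost of Tracking: Data Heterogeneity Accelerates Feature Learning in Decentralized SGD with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning usually treats data heterogeneity as a source of error, and Momentum Tracking was designed to remove its effect on the convergence rate. However, a rate for the gradient norm does not tell us whether the model learns anything. In this study, we show that removing the effect of heterogeneity can cost a polynomial factor of arbitrarily high degree. We consider a neuron learning a hidden direction in $\mathbb R^d$ from a polynomial target with information exponent $k\ge3$, in the standard range of step sizes. Momentum Tracking needs $\Theta(d^{k-1})$ samples under every label skew, as do centralized SGD with momentum and Distributed SGD with momentum (DSGDm) on homogeneous data. If the same data are sorted by label, unmodified DSGDm needs only $\Theta(d\log^2d)$ samples and $\Theta(\log d)$ rounds, for every $k$. More generally, we introduce the heterogeneity exponent $\ell$ of a partition and prove, with matching upper and lower bounds, that DSGDm replaces $k$ by $\min\{k,2\ell-2\}$. This holds whenever an explicit quadratic form is positive, which is automatic for positive definite mixing matrices. If the form is negative, DSGDm can be trapped forever, while Momentum Tracking still learns.

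## 1 Introduction

In decentralized learning, the nodes train a common model on data whose distribution differs from node to node. Under DSGD (Lian et al., 2017) and DSGDm (Gao & Huang, 2020), this difference pulls the local parameters apart. QG-DSGDm (Lin et al., 2021) and DecentLaM (Yuan et al., 2021) reduce the drift. Momentum Tracking (Takezawa et al., 2023) cancels it, and its non-convex rate is independent of heterogeneity for every momentum coefficient. Later work improved the dependence on the network (Huang et al., 2024; Hu et al., 2025).

These studies aim at test accuracy, but their theorems bound the gradient norm. The two can be far apart. A randomly initialized model often starts on a plateau, where the gradient is already tiny and no useful feature has been found. Most of the training is then spent leaving the plateau. This raises the question of how heterogeneity, and its cancellation, affects the time needed to *learn a feature*.

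We answer this question for Gaussian single-index models, a standard setting for feature learning. When the nodes hold different labels, each local loss can be curved along the hidden direction even though their average is flat. The drift of the local parameters converts these cancelling curvatures into a net force. Tracking removes the drift, and the force disappears with it. Our contributions are as follows.

- We determine the numbers of rounds and samples, up to constants, for a class of methods containing all those in Table 1 (Theorem 1). The analysis runs from random initialization to recovery, with one constant step size and no reuse of samples.
- For every polynomial target with $k\ge3$, sorting the data by label reduces the sample complexity of DSGDm from $d^{k-1}$ to $d\log^2d$. Momentum Tracking stays at $d^{k-1}$ (Corollary 2).
- The opposite separation also occurs. Rearranging the same local datasets on a ring can trap DSGDm, while the complexity of Momentum Tracking keeps the same order (Theorem 2).

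To our knowledge, this is the first proof that the partition of a fixed data distribution can improve the sample complexity of a decentralized gradient method by a polynomial factor in the dimension.

**Table 1:** Cost of recovering the hidden direction in the setting of Corollary 2. The step size and batch size are optimized subject to Eq. (4).

| Method | Partition | Rounds | Samples |
|---|---|---|---|
| Centralized SGD with momentum | none | $\Theta(d^{k/2-1})$ | $\Theta(d^{k-1})$ |
| Gradient Tracking, Momentum Tracking | any label skew | $\Theta(d^{k/2-1})$ | $\Theta(d^{k-1})$ |
| DSGD, DSGDm, QG-DSGDm, DecentLaM | homogeneous | $\Theta(d^{k/2-1})$ | $\Theta(d^{k-1})$ |
| **DSGD, DSGDm, QG-DSGDm, DecentLaM** | **sorted by label** | $\Theta(\log d)$ | $\Theta(d\log^2d)$ |

## 2 Preliminaries and Related Work

### 2.1 Decentralized Learning

Node $i\in\{1,\dots,N\}$ has a distribution $\mathcal D_i$ and a loss $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi)$. The goal is to minimize $f=\frac1N\sum_if_i$. The mixing matrix $W$ is symmetric and doubly stochastic, with $\|W-\frac1N\mathbf 1\mathbf 1^\top\|_{\rm op}<1$.

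In round $r$, node $i$ computes the average gradient $g_i^{(r)}$ of $b$ fresh independent samples at its parameter $x_i^{(r)}$. We stack these vectors as the rows of $G^{(r)}$ and $X^{(r)}$, and a bar denotes the average over nodes. A run of $R$ rounds uses $NbR$ samples.

### 2.2 Momentum and Tracking

For a step size $\eta>0$ and $\beta\in[0,1)$, let $u^{(r+1)}=\beta u^{(r)}+G^{(r)}$. DSGDm starts from $u^{(0)}=0$ and sets

$$X^{(r+1)}=W\big(X^{(r)}-\eta u^{(r+1)}\big).\tag{1}$$

Momentum Tracking sets

$$X^{(r+1)}=WX^{(r)}-\eta\big(u^{(r+1)}-c^{(r)}\big),\qquad c^{(r+1)}=W\big(c^{(r)}-u^{(r+1)}\big)+u^{(r+1)}.\tag{2}$$

It starts from $u_i^{(0)}=c_i^{(0)}=(g_i^{(0)}-\bar g^{(0)})/(1-\beta)$ or from zero. For $\beta=0$, these methods are DSGD and Gradient Tracking (Nedić et al., 2017).

### 2.3 Feature Learning

In a single-index model, the label $y$ depends on a Gaussian input only through one projection $s$. Let $H_j$ be the orthonormal Hermite polynomials. The *information exponent* is the smallest $k\ge1$ with $\mathbb E[yH_k(s)]\ne0$. For $k\ge3$, online SGD needs about $d^{k-1}$ samples (Ben Arous et al., 2021), and smoothing the loss reduces this to about $d^{k/2}$ (Damian et al., 2023).

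The *generative exponent* is the smallest $k^\star\ge1$ for which $\mathbb E[H_{k^\star}(s)\mid y]$ is not identically zero. Statistical-query and low-degree algorithms need about $d^{k^\star/2}$ samples (Damian et al., 2024). Gradient methods can beat the information exponent by reusing samples or changing the loss (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024; Chen et al., 2025). Slicing the data by label and comparing the covariances of the slices is a classical estimator (Cook & Weisberg, 1991). Our results show that DSGDm makes a similar comparison implicitly.

Some benefits of heterogeneity are known. The closest result is by Collins et al. (2022), who showed that FedAvg recovers a linear representation shared by *different* regression tasks, whereas distributed gradient descent does not. Chen et al. (2026) reported acceleration from decentralization on heterogeneous data. Here there is one nonlinear task, only its partition changes, and the gain is in the exponent of $d$.

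## 3 Main Results

### 3.1 Setup

A sample is $\xi=(a,y)$ with $a\in\mathbb R^d$. The unknown direction is a unit vector $\theta$, and the *overlap* of a parameter is $m(x)=\langle x,\theta\rangle/\|x\|$.

**Assumption 1 (Data).** Under the pooled distribution, $a=s\theta+a^\perp$. The pair $(s,y)$ has a fixed law with $s\sim\mathcal N(0,1)$, and $a^\perp$ is an independent standard Gaussian on $\theta^\perp$. Each $\mathcal D_i$ has a fixed density $\pi_i(s,y)$ with respect to the pooled distribution, and $\frac1N\sum_i\pi_i=1$.

The partition is *homogeneous* if every $\pi_i=1$. It is a *label skew* if every $\pi_i$ depends only on $y$.

**Assumption 2 (Model).** The loss is $F(x;a,y)=\mathcal L(y,\langle x,a\rangle/\|x\|)$, where $\mathcal L(y,\cdot)$ is a polynomial of fixed degree. Its constant coefficient is integrable, and the others have finite fourth moments.

Conditionally on $(s,y)$, the second argument of $\mathcal L$ has law $\mathcal N(ms,1-m^2)$. Hence $f_i(x)=\phi_i(m(x))$ for polynomials $\phi_i$ that do not depend on $d$. Let $\phi=\frac1N\sum_i\phi_i$.

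**Assumption 3 (Plateau).** We have $\phi_i'(0)=0$ for all $i$, and $\phi'<0$ on $(0,1]$. Moreover, $\phi(m)=\phi(0)-c_km^k+O(m^{k+1})$ with $c_k>0$ and $k\ge3$.

Sec. 4 verifies these assumptions for a neuron trained with the square loss. All nodes start from the same $x^{(0)}$, drawn uniformly from the unit sphere. As in Ben Arous et al. (2021), we condition on $m(x^{(0)})>0$, which has probability $1/2$.

### 3.2 Heterogeneity Exponent

We analyze every method that can be written as

$$z^{(r+1)}=z^{(r)}-\gamma\bar g^{(r)},\qquad S^{(r+1)}=AS^{(r)}+\gamma BG^{(r)},\qquad X^{(r)}=\mathbf 1z^{(r)}+CS^{(r)},\tag{3}$$

with $z^{(0)}=x^{(0)}$ and $S^{(0)}=0$. Here $S$ is a stack of auxiliary vectors and $\mathbf 1z$ is the stack of $N$ copies of $z$. The matrices $A,B,C$ do not depend on $d$ or $\gamma$, and $A$ has spectral radius less than one. In round $0$, another fixed matrix may replace $B$.

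Define $Q=-C(I-A)^{-1}B$. If the gradients were held at $G$, then $X-\mathbf 1z$ would converge to $-\gamma QG$. We call the method *exact* if $Q$ vanishes on $\mathbf 1^\perp$. Sec. A shows that the following methods have the form (3), with $\gamma=\eta/(1-\beta)$.

| Method | $Q$ on $\mathbf 1^\perp$ |
|---|---|
| DSGD, DSGDm | $W(I-W)^{-1}$ |
| DecentLaM, and QG-DSGDm with $W\succeq0$ | $(1-\beta)W(I-W)^{-1}$ |
| Gradient Tracking, Momentum Tracking | $0$ |

**Definition 1.** The *heterogeneity exponent* $\ell$ and the nonzero vector $h\in\mathbf 1^\perp$ are defined by

$$\phi_i(m)-\phi(m)=\phi_i(0)-\phi(0)+h_im^\ell+O(m^{\ell+1}).$$

If all $\phi_i-\phi$ are constant, we set $\ell=\infty$. For finite $\ell$, let $\Gamma=h^\top Qh/N$.

Assumption 3 gives $\ell\ge2$. If $W\succ0$, the methods in the first two rows have $\Gamma>0$ for every partition with finite $\ell$.

### 3.3 Convergence Analysis

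Constants may depend on the law of $(s,y)$, the densities $\pi_i$, the loss, and the matrices in Eq. (3). They never depend on $d,\gamma,b$, or $R$. Both theorems are proved in Sec. B.

**Theorem 1.** *Let Assumptions 1–3 hold, and consider either of the following cases.*

*(a) $\ell<\infty$ and $\Gamma>0$. Set $v(\alpha)=\gamma\alpha^{k-1}+\gamma^2\alpha^{2\ell-3}$.*

*(b) The method is exact or $\ell=\infty$. Set $v(\alpha)=\gamma\alpha^{k-1}$.*

*Define $T=\int_{1/\sqrt d}^1 v(\alpha)^{-1}\,\mathrm d\alpha$. There is $\gamma_0\in(0,1]$ such that, for all $\varepsilon,\delta\in(0,\frac12)$, there is $K_*$ with the following property. Suppose $d\ge K_*$ and*

$$\gamma\le\min\Big\{\gamma_0,\sqrt{\tfrac{b}{K_*dR}}\Big\}.\tag{4}$$

*Then, with probability at least $1-\delta$, for all nodes $i$ and all $r\le R$,*

$$|m(x_i^{(r)})|\le\varepsilon\ \text{ if } r\le T/K_*,\qquad\quad m(x_i^{(r)})\ge1-\varepsilon\ \text{ if } r\ge K_*T.$$

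**Corollary 1.** *Let $k'=\min\{k,2\ell-2\}$ in case (a) and $k'=k$ in case (b). Subject to Eq. (4), the smallest numbers of rounds and samples with which all nodes reach overlap $1-\varepsilon$ with probability $1-\delta$ are*

- *$\Theta(\log d)$ and $\Theta(d\log^2d)$ if $k'=2$;*
- *$\Theta(d^{k'/2-1})$ and $\Theta(d^{k'-1})$ if $k'\ge3$.*

*Proof.* Let $T_1$ be the value of $T$ at $\gamma=1$. It has the order stated for the rounds. Both $T$ and $\gamma T$ are nonincreasing in $\gamma$, so both are at least $T_1$. Success requires $R>T/K_*$, and Eq. (4) then gives $bR\ge K_*d(\gamma R)^2\ge dT_1^2/K_*$. Conversely, take $\gamma=\gamma_0$, $R=\lceil K_*T\rceil$, and $b=\lceil K_*dR\rceil$. ∎

**Theorem 2.** *Let Assumptions 1–3 hold, with $\Gamma<0$ and $2\ell-2<k$. Fix $\delta\in(0,1)$ and a sufficiently small $\gamma>0$, and use full gradients $g_i^{(r)}=\nabla f_i(x_i^{(r)})$. For all large $d$, with probability at least $1-\delta$,*

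$$\sup_{r\ge0}\max_i|m(x_i^{(r)})|=O(d^{-1/2}).$$

**Remark 1.** The gradient variance is $\sigma^2=O(d/b)$. Thus Eq. (4) has the usual form $\gamma\lesssim\min\{1,(\sigma^2R)^{-1/2}\}$, which the step size of Takezawa et al. (2023) also obeys up to constants. The lower bound of Ben Arous et al. (2021) has a restriction of the same form. Our lower bounds do not cover larger steps.

**Remark 2.** Case (b) is consistent with the rate of Momentum Tracking. The initial gradient has norm of order $d^{-(k-1)/2}$, so the initial point is already nearly stationary.

### 3.4 Discussion

**Comparison with Momentum Tracking:** Without tracking, node $i$ is displaced by about $-\gamma\sum_jQ_{ij}\nabla(f_j-f)(z)$. Let $\alpha=\langle z,\theta\rangle$. Expanding each local gradient around $z$ suggests

$$\alpha^{(r+1)}-\alpha^{(r)}\approx\gamma kc_k\alpha^{k-1}+\gamma^2\ell^2(\ell-1)\Gamma\alpha^{2\ell-3},$$

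and Lemma 4 makes this precise. The second term has higher order in $\gamma$, so analyses of the gradient norm treat it as an error. At $\alpha\approx d^{-1/2}$, however, the order in $\alpha$ decides which term dominates. Exact methods remove this term, whether it helps or hurts.

**Role of momentum:** At a fixed $\eta$, momentum multiplies the second term by $(1-\beta)^{-2}$ in DSGDm, and by $(1-\beta)^{-1}$ in QG-DSGDm and DecentLaM. These factors affect constants only. Reducing the drift preserves the gain in the exponent, while cancelling it does not.

**Beyond one neuron:** The instability behind the case $\ell=2$ occurs for any model and any step size.

**Proposition 1.** *Let the $f_i$ be arbitrary $C^2$ functions with a common critical point $x^\star$. Suppose some vector $w$ has $\nabla^2f(x^\star)w=0$ but $\nabla^2f_i(x^\star)w\ne0$ for some $i$. If $W\succ0$, then for all $\eta>0$ and $\beta\in[0,1)$, the linearization of full-gradient DSGDm at $x^\star$ has a real eigenvalue greater than one.*

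*Proof.* Let $\mathcal H=\operatorname{diag}(\nabla^2f_i(x^\star))$. By Eq. (1), $t>1$ is an eigenvalue if the symmetric matrix

$$E(t)=(tW^{-1}-I)\otimes I+\frac{\eta t}{t-\beta}\mathcal H$$

is singular. The quadratic form of $E(1)$ vanishes at $\mathbf 1\otimes w$, but this vector is not in its kernel. Hence $E(1)$ has a negative eigenvalue. Since $E(t)\succ0$ for large $t$, continuity gives the claim. ∎

## 4 Examples

### 4.1 Setup

Let $y$ have a finite fourth moment and information exponent $k\ge3$. After changing its sign if necessary, $c_k=\mathbb E[yH_k(s)]>0$. We train a Hermite neuron with the square loss, $\mathcal L(y,t)=\frac12(y-H_k(t))^2$.

We use two standard identities. The mean of $H_j$ under $\mathcal N(ms,1-m^2)$ is $m^jH_j(s)$. Also, $H_k^2=\sum_jq_jH_j$, where $j$ ranges over $0,2,\dots,2k$ and every $q_j>0$. Writing $\mathbb E_i$ for expectation under $\mathcal D_i$, we obtain

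$$\phi_i(m)=\tfrac12\mathbb E_i[y^2]-m^k\,\mathbb E_i[yH_k(s)]+\tfrac12\sum_jq_jm^j\,\mathbb E_i[H_j(s)].\tag{5}$$

Thus $\phi_i'(0)=0$ and $\phi(m)=\phi(0)-c_km^k$, so Assumptions 2 and 3 hold for every partition. Moreover, $\ell=2$ exactly when $\mathbb E_i[s^2]\ne1$ for some node. In that case, $h_i$ is proportional to $\mathbb E_i[s^2]-1$.

### 4.2 Sorted Labels

**Corollary 2.** *Let $y=p(s)$ for any polynomial $p$ with information exponent $k\ge3$, and give node $i$ the $i$-th of $N$ equally likely intervals of labels. There is $N_0(p)$ such that Table 1 holds for every $N\ge N_0(p)$ and $W\succ0$.*

*Proof.* Suppose $p$ is unbounded above; the other case is symmetric. The event $\{y>\max_{|t|\le1}p(t)\}$ has positive probability. Once $1/N$ is at most this probability, the last node sees only samples with $|s|>1$. Hence $\ell=2$, and the last row of the table is case (a) of Corollary 1. The other rows are case (b), with $N=1$ for the centralized method. ∎

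For $p=H_k$, the test loss is $1-m^k$, so recovering $\theta$ also makes the test loss small. For $p=H_4$, the event $\{y<\min_{|t|\le1}p(t)\}$ equals $\{1<s^2<5\}$. Its probability exceeds $1/4$, so four nodes suffice.

### 4.3 Other Partitions and Topologies

Let $(s,y)$ have the same law as $(-s,y)$, so that $k^\star$ is even, and suppose $k^\star<k$. By Eq. (5), every label skew has $\ell\ge k^\star$. To attain equality, let $\mathcal Y=\{y:\mathbb E[H_{k^\star}(s)\mid y]>0\}$ and

$$\pi_i(y)=1+t_i\big(\mathbf 1\{y\in\mathcal Y\}-\Pr(y\in\mathcal Y)\big),$$

where $t\in[-1,1]^N$ is nonzero and sums to zero. Then $\ell=k^\star$ and $h$ is proportional to $t$.

Thus, with $W\succ0$, an arbitrarily mild fixed skew gives $O(d\log^2d)$ samples whenever $k^\star=2$. For the remaining symmetric models, $k^\star\ge4$, and the lower bounds recalled in Sec. 2.3 exclude nearly linear sample size for statistical-query and low-degree algorithms.

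Finally, take $k^\star=2$ and a ring of eight nodes with weights $1/3$.

- For $t=(1,1,1,1,-1,-1,-1,-1)$, we have $t^\top W(I-W)^{-1}t\ge t^\top Wt=16/3$. DSGDm learns in $O(\log d)$ rounds.
- For alternating signs, $Wt=-t/3$, so $\Gamma<0$. DSGDm with a small fixed step size never learns for large $d$, even with full gradients.

The two arrangements use the same eight local distributions. Momentum Tracking takes $\Theta(d^{k/2-1})$ rounds in both.

## 5 Conclusion

We determined how data heterogeneity affects the time that decentralized methods need to learn a hidden direction. Momentum Tracking has the complexity of centralized SGD for every partition in our model. This protects it from harmful arrangements of the data, but can cost a factor of $d^{k-2}/\log^2d$ in samples. The results concern one normalized neuron and a fixed network, and they leave open the boundary case $\Gamma=0$ for inexact methods. Whether the instability in Proposition 1 gives similar gains for deep networks also remains open.

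## References

- Arnaboldi, Dandi, Krzakala, Pesce, Stephan. Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv, 2024.
- Ben Arous, Gheissari, Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
- Chen, Wu, Lu, Yang, Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. ICLR, 2025.
- Chen, Wang, Wang. Accelerating optimization and machine learning through decentralization. arXiv:2604.19518, 2026.
- Collins, Hassani, Mokhtari, Shakkottai. FedAvg with fine tuning: Local updates lead to representation learning. NeurIPS, 2022.
- Cook, Weisberg. Comment on "Sliced inverse regression for dimension reduction." JASA, 1991.
- Damian, Nichani, Ge, Lee. Smoothing the landscape boosts the signal for SGD. NeurIPS, 2023.
- Damian, Pillaud-Vivien, Lee, Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
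- Dandi, Troiani, Arnaboldi, Pesce, Zdeborová, Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. ICML, 2024.
- Gao, Huang. Periodic stochastic gradient descent with momentum for decentralized training. arXiv, 2020.
- Hu, Chen, Liu, Mao. A bias-correction decentralized stochastic gradient algorithm with momentum acceleration. arXiv:2501.19082, 2025.
- Huang, Pu, Nedić. An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714, 2024.
- Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Annals of Probability, 1991.
- Lee, Oko, Suzuki, Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS, 2024.
- Li, Wang, Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- Lian, Zhang, Zhang, Hsieh, Zhang, Liu. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
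- Lin, Karimireddy, Stich, Jaggi. Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data. ICML, 2021.
- Nedić, Olshevsky, Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM Journal on Optimization, 2017.
- Takezawa, Bao, Niwa, Sato, Yamada. Momentum Tracking: Momentum acceleration for decentralized deep learning on heterogeneous data. TMLR, 2023.
- Yu, Jin, Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. ICML, 2019.
- Yuan, Chen, Huang, Zhang, Pan, Xu, Yin. DecentLaM: Decentralized momentum SGD for large-batch deep training. ICCV, 2021.

## A Update Rules in the Form (3)

Let $P_\perp=I-\frac1N\mathbf 1\mathbf 1^\top$, $W_\perp=WP_\perp$, and $X_\perp=P_\perp X$. A superscript $+$ denotes the next round, and $\lambda$ denotes an eigenvalue of $W$ on $\mathbf 1^\perp$. We compute $Q$ from the steady state under a constant $G$ with $\bar g=0$.

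**DSGDm.** We use the auxiliary sequence $z=\bar x-\gamma\beta\bar u$ of Yu et al. (2019), which satisfies $z^+=z-\gamma\bar g$. Take $S=(\gamma u,X_\perp)$. Then $X_\perp^+=W_\perp(X_\perp-(1-\beta)\gamma u^+)$, so $A$ is block triangular with diagonal blocks $\beta I$ and $W_\perp$. The steady state has $\bar u=0$ and $X_\perp=-\gamma W(I-W)^{-1}G$.

**Momentum Tracking.** Since $\bar c=0$, the same $z$ works. Take $S=(\gamma u,\gamma c,X_\perp)$. Then

$$c^+=W_\perp c+(I-W)u^+,\qquad X_\perp^+=W_\perp X_\perp-(1-\beta)\gamma P_\perp(u^+-c).$$

The diagonal blocks are $\beta I,W_\perp,W_\perp$. The steady state has $\bar u=0$, $c=u$, and $X_\perp=0$. The nonzero initialization is linear in $G^{(0)}$, so it only changes $B$ in round $0$.

**DecentLaM.** The update is $X^+=W(X-\eta G)+\beta w$, where $w$ is the previous increment of $X$. Take $z=\bar x+\beta\bar w/(1-\beta)$ and $S=(w,X_\perp)$. The average of $w$ decays at rate $\beta$. The other modes have characteristic polynomial $t^2-(\lambda+\beta)t+\beta$, which is stable because $|\lambda+\beta|<1+\beta$. The steady state has $w=0$ and $(I-W)X_\perp=-\eta WG$.

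**QG-DSGDm.** For $\mu\in[0,1)$, the updates are $X^+=W(X-\beta w-\eta G)$ and $w^+=\mu w+(1-\mu)(X-X^+)$. Let $\mu'=\mu+(1-\mu)\beta<1$, and take $z=\bar x-\beta\bar w/(1-\mu')$ and $S=(w,X_\perp)$. The average of $w$ decays at rate $\mu'$. The other modes have characteristic polynomial

$$\chi(t)=t^2-(\lambda+\mu+(1-\mu)\lambda\beta)t+\lambda\mu'.$$

For $\lambda\in[0,1)$, it is stable because $\chi(1)=(1-\lambda)(1-\mu)>0$, $\chi(-1)>0$, and $0\le\chi(0)<1$. The steady state is that of DecentLaM.

## B Proofs of Theorems 1 and 2

### B.1 Additional Notation

The constant $K$, and those in $O(\cdot)$, depend only on the fixed objects listed in Sec. 3.3. We give the rows of $S$ an inner product in which $\|A\|_{\rm op}\le\rho<1$. For a stack $Z$, let $Z_\theta$ be the vector of inner products of its rows with $\theta$. We write

$$\alpha^{(r)}=\langle z^{(r)},\theta\rangle,\qquad n_i^{(r)}=g_i^{(r)}-\nabla f_i(x_i^{(r)}).$$

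We choose small parameters in the following order. First come $\omega$ and then $\gamma_0\le\omega$, both independent of $\varepsilon$ and $\delta$. Since $\sqrt d\,\alpha^{(0)}$ converges in law to $|\mathcal N(0,1)|$, we can next choose $\kappa\in(0,1)$ so that, for large $d$,

$$\kappa/\sqrt d\le\alpha^{(0)}\le1/(\kappa\sqrt d)\le\omega\tag{6}$$

with probability at least $1-\delta/2$. We condition on such an $x^{(0)}$. Finally, we choose a noise level $\nu\le\kappa\omega/2$, and then $K_*$.

### B.2 Proof Sketch

The local gradients can be much larger than their average, and the run can last polynomially many rounds. Summing bounds on the consensus error is therefore too crude.

Instead, we construct a reference system with no pooled gradient and no steady displacement. Its limit point is a conserved quantity. This use of a limit map follows Katzenberger (1991) and Li et al. (2022). Along the true iterates, the limit point changes only through the two forces in Sec. 3.4 and through noise. Its curvature in the directions orthogonal to $\theta$ is proportional to the overlap, so the noise in these $d-1$ directions causes only a small relative error. Once the overlap is constant, a descent argument finishes the proof.

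### B.3 Useful Lemmas

**Lemma 1.** *On $\{\|x\|\ge1/2\}$, the gradient $\nabla f_i$ is $K$-Lipschitz, and*

$$\|\nabla f_i(x)\|\le K|m|\sqrt{1-m^2},\qquad\langle x,\nabla F(x;\xi)\rangle=0.$$

*While all nodes are in this set, the conditional covariance of $n^{(r)}$ is at most $(K/b)I$.*

*Proof.* We have $\nabla f_i=\phi_i'(m)\nabla m$ and $\nabla m=(\theta-mx/\|x\|)/\|x\|$. Together with $\phi_i'(0)=0$, this gives the first two claims. The third follows from scale invariance.

For a unit vector $e$, we have $\langle e,\nabla F\rangle=\partial_2\mathcal L\cdot\langle e',a\rangle/\|x\|$, where $e'$ is the projection of $e$ onto $x^\perp$. Its pooled second moment is at most $K$ by the Cauchy–Schwarz inequality and Assumption 2. Since $\pi_i\le N$, the same holds at each node. ∎

**Lemma 2 (Noise).** *Replace $n^{(t)}$ by zero from the first round in which some $\|x_i^{(t)}\|<1/2$. Let $L^{(t)}$ be predictable linear maps into $\mathbb R^d$ with norm at most $K$, and let $M^{(r)}=\gamma\sum_{t<r}L^{(t)}n^{(t)}$. With probability at least $1-K\gamma^2Rd/(b\nu^2)$,*

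$$\gamma^2\sum_{t<R}\|n^{(t)}\|^2\le\nu^2,\quad\gamma^2\sum_{t<R}\|n_\theta^{(t)}\|^2\le\frac{\nu^2}d,\quad\max_{r\le R}\|M^{(r)}\|\le\nu,\quad\max_{r\le R}|M_\theta^{(r)}|\le\frac\nu{\sqrt d}.$$

*Proof.* By Lemma 1, the first sum and $\|M^{(R)}\|^2$ have expectation at most $K\gamma^2Rd/b$. The second sum and $|M_\theta^{(R)}|^2$ have expectation at most $K\gamma^2R/b$. Apply the inequalities of Markov and Doob. ∎

We apply Lemma 2 to the two martingales defined in Lemmas 4 and 5. By Eq. (4), all its bounds hold with probability at least $1-\delta/2$ when $K_*$ is large. We work on this event. As long as $\|z\|\ge3/4$, induction in Eq. (3) gives

$$\|x_i\|\ge1/2,\qquad\gamma\|G\|+\|S\|+\|S^+\|\le K(\gamma+\nu).\tag{7}$$

We now define the reference system. Let $\mathcal G(X)$ have rows $\nabla(f_i-f)(x_i)$. For a state $p=(z,S)$, set

$$S_*(z)=\gamma(I-A)^{-1}B\,\mathcal G(\mathbf 1z),\qquad Y=S-S_*(z),\qquad X'=\mathbf 1z+CY.$$

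The true parameters satisfy

$$X=X'-\gamma Q\,\mathcal G(\mathbf 1z).\tag{8}$$

Let $\mathcal T(p)$ be the result of one step of Eq. (3) with $G$ replaced by $\mathcal G(X')$.

**Lemma 3 (Conserved quantity).** *There is a constant $\varrho>0$ such that the following holds for small $\omega$. On the ball of radius $\varrho$ around $(x^{(0)},0)$, there is a map $\Pi(p)=z+\gamma\Psi(p)$ satisfying*

$$\Pi(\mathcal Tp)=\Pi(p),\qquad\|D\Psi(p)\|\le K,\qquad\|\Psi(p)\|\le K\|p_\theta\|,$$

$$\|\Pi(p+e)-\Pi(p)-D\Pi(p)e\|\le K\big(\|p_\theta\|\|e\|^2+\|e_\theta\|\|e\|\big)\tag{9}$$

*whenever the arguments lie in the ball.*

*Proof.* For complex $x$ with $\|x-x^{(0)}\|<1/4$, we have $|x^\top x-1|\le9/16$. Replacing $\|x\|$ by the principal root $\sqrt{x^\top x}$ extends $\nabla f_i$ holomorphically to this ball, with norm at most $K$. By Cauchy's estimate, the extension is $K$-Lipschitz within radius $1/8$.

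Let $\Delta=\mathcal G(X')-\mathcal G(\mathbf 1z)$, so $\|\Delta\|\le K\|Y\|$. The rows of $\mathcal G(\mathbf 1z)$ average to zero. Hence $\mathcal T$ acts as

$$z^+=z-\gamma\bar\Delta,\qquad Y^+=AY+\gamma B\Delta+S_*(z)-S_*(z^+).$$

Therefore $\|z^+-z\|\le K\gamma\|Y\|$ and $\|Y^+\|\le(\rho+K\gamma)\|Y\|\le\frac{1+\rho}2\|Y\|$.

For small $\varrho$ and $\gamma$, every complex orbit starting within $3\varrho$ of $(x^{(0)},0)$ thus keeps $z$ and all $x_i'$ within $1/8$ of $x^{(0)}$. Its $z$-component converges uniformly. Call the limit $\Pi(p)$. Then $\Pi\circ\mathcal T=\Pi$, and $\Psi=(\Pi-z)/\gamma$ is holomorphic and bounded by $K$. Cauchy's estimates on complex lines, followed by polarization, bound its first three derivatives by $K$ within radius $2\varrho$. These bounds do not depend on $d$.

If $p_\theta=0$, then $S_*(z)=0$ and $\mathcal G(X')=0$, because $\phi_i'(0)=0$. This remains true along the orbit, so $\Psi(p)=0$. Integrating from the projection of $p$ onto this subspace gives $\Psi(p)=\mathcal M(p)p_\theta$, where $\mathcal M$ and its first two derivatives are bounded by $K$. The projection lies within radius $2\varrho$ since $\alpha^{(0)}\le\omega\le\varrho$. This proves the bound on $\Psi$. The Taylor remainder of $\Psi$ equals

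$$\big(\mathcal M(p+e)-\mathcal M(p)-D\mathcal M(p)e\big)p_\theta+\big(\mathcal M(p+e)-\mathcal M(p)\big)e_\theta,$$

which proves Eq. (9). ∎

### B.4 Main Proof

Define the two forces

$$U(\alpha)=\gamma kc_k\alpha^{k-1},\qquad V(\alpha)=\gamma^2\ell^2(\ell-1)\alpha^{2\ell-3}.$$

In case (b), set $V=0$ and $\Gamma=0$. Call round $t$ *regular* if

$$\|z^{(t)}-x^{(0)}\|\le5\omega,\qquad0<\alpha^{(t)}\le\omega,\qquad\nu/\sqrt d\le\omega\alpha^{(t)}.$$

By Eq. (6), the last condition holds whenever $\alpha^{(t)}\ge\alpha^{(0)}/2$. In particular, round $0$ is regular.

**Lemma 4 (Recursion for the overlap).** *There is a martingale $M$ as in Lemma 2 with the following property. If $1\le r\le R$ and rounds $0,\dots,r-1$ are regular, then $\alpha^{(r)}/\alpha^{(r-1)}\in[\frac12,2]$, $\|S_\theta^{(r)}\|\le K\omega\alpha^{(r)}$, and*

$$\Big\|z^{(r)}-x^{(0)}-M^{(r)}-\theta\sum_{t=1}^{r-1}(U+\Gamma V)(\alpha^{(t)})\Big\|\le K\omega\Big(\sum_{t=1}^{r-1}(U+V)(\alpha^{(t)})+\max_{t\le r}\alpha^{(t)}\Big).\tag{10}$$

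*Proof.* **Step 1: the local overlaps are close to $\alpha$.** Suppose $\|S_\theta\|\le K_1\omega\alpha\le\alpha$ in a regular round. This holds in round $0$. Lemmas 1 and 2 give

$$\gamma\|G_\theta\|\le K\gamma\alpha+\nu/\sqrt d\le K\omega\alpha.$$

Hence, for a constant $K_2$ independent of $K_1$,

$$|\alpha^+-\alpha|\le K_2\omega\alpha,\qquad\|S_\theta^+\|\le(\rho K_1+K_2)\omega\alpha.$$

Take $K_1=2K_2/(1-\rho)$ and $\omega$ small. Then $\|S_\theta^+\|\le K_1\omega\alpha^+$, and the first two claims follow by induction.

**Step 2: the forces.** Write $G=\mathcal G(X')+P+n$, where

$$P_i=\nabla f(x_i)+\nabla(f_i-f)(x_i)-\nabla(f_i-f)(x_i').$$

By Step 1 and Eqs. (7) and (8), every $x$ between $x_i'$ and $x_i$ has $m(x)=\alpha(1+O(\omega))$ and $\nabla m(x)=\theta+O(\omega)$. In particular,

$$\nabla f(x_i)=-kc_k\alpha^{k-1}\theta+O(\omega\alpha^{k-1}).$$

In case (b), $X=X'$, so this is all of $P_i$. Otherwise, the chain rule and $\|\nabla^2m\|\le K$ give

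$$\nabla(f_i-f)(z)=\ell h_i\alpha^{\ell-1}\theta+O(\omega\alpha^{\ell-1}),$$

$$\nabla^2(f_i-f)(x)=\ell(\ell-1)h_i\alpha^{\ell-2}\theta\theta^\top+O(\omega\alpha^{\ell-2}).$$

Integrating the Hessian along the displacement in Eq. (8) yields

$$P_i-\nabla f(x_i)=-\gamma\ell^2(\ell-1)h_i(Qh)_i\,\alpha^{2\ell-3}\theta+O(\gamma\omega\alpha^{2\ell-3}).$$

In all cases, therefore,

$$-\gamma\bar P=(U+\Gamma V)\theta+O\big(\omega(U+V)\big),\qquad\gamma\|P\|\le K(U+V).\tag{11}$$

**Step 3: telescoping.** Let $J$ be the linear map $JG=(-\bar g,BG)$. For $t\ge1$, set $q^{(t)}=\mathcal Tp^{(t)}$ and $e^{(t)}=\gamma Jn^{(t)}$. Then

$$p^{(t+1)}=q^{(t)}+e^{(t)}+\gamma JP^{(t)}.$$

In a regular round, the points $p^{(t)}$, $q^{(t)}$, $q^{(t)}+e^{(t)}$, and $p^{(t+1)}$ are within $K\omega$ of $(x^{(0)},0)$. Also, $\|q_\theta^{(t)}\|\le K\alpha^{(t)}$. Lemma 3 gives

$$\Pi(p^{(t+1)})-\Pi(p^{(t)})=-\gamma\bar P^{(t)}+D\Pi(q^{(t)})e^{(t)}+O\big(\gamma^2\|P^{(t)}\|+\alpha^{(t)}\|e^{(t)}\|^2+\|e_\theta^{(t)}\|\|e^{(t)}\|\big).$$

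Define

$$M^{(r)}=-\gamma\bar n^{(0)}+\sum_{t=1}^{r-1}D\Pi(q^{(t)})e^{(t)},$$

omitting any term for which $p^{(t)}$ or $q^{(t)}$ lies outside the ball of Lemma 3. The coefficients are predictable and bounded, as Lemma 2 requires.

Now sum over $1\le t<r$. The terms containing $P$ are controlled by Eq. (11). By Lemma 2 and the Cauchy–Schwarz inequality, the noise remainders sum to at most

$$K\nu^2\max_{t<r}\alpha^{(t)}+K\nu^2/\sqrt d\le K\omega\max_{t<r}\alpha^{(t)}.$$

At both endpoints, $\|\Pi(p)-z\|\le K\gamma\alpha$. Finally, $z^{(1)}=x^{(0)}-\gamma\bar n^{(0)}+O(\gamma\alpha^{(0)})$. These estimates give Eq. (10). ∎

**Lemma 5 (Descent).** *Suppose Eq. (7) holds up to round $\tau$, with $m(z^{(\tau)})\ge\omega/2$ and $\|z^{(\tau)}-x^{(0)}\|\le5\omega$. There is $c_\omega>0$ such that, if $\gamma_0$ and $\nu$ are small enough in terms of $\omega$, then*

$$1-m(x_i^{(r)})\le K\big(e^{-c_\omega\gamma(r-\tau)}+\nu\big)\qquad(\tau\le r\le R).$$

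*Proof.* We show inductively that $m(z)\ge\omega/4$ and $\|z\|\in[\frac34,\frac54]$. Let $\varsigma^2=1-m(z)^2$ and $\Lambda=1-m(z)+\|S\|^2$. Lemma 1 gives

$$\|G\|\le K(\varsigma+\|S\|)+\|n\|,\qquad\bar g=\phi'(m(z))\nabla m(z)+\bar n+O(\|S\|).$$

We have $\|\nabla m(z)\|=\varsigma/\|z\|$, and $-\phi'$ has a positive minimum on $[\omega/4,1]$. For a suitable $c_\omega>0$, Taylor's theorem and Eq. (3) therefore give

$$1-m(z^+)\le1-m(z)-2c_\omega\gamma\varsigma^2+K\gamma\varsigma\|S\|+\gamma\langle\nabla m(z),\bar n\rangle+K\gamma^2\|G\|^2,$$

$$\|S^+\|^2\le\rho\|S\|^2+K\gamma^2\|G\|^2.\tag{12}$$

Add these inequalities. Use $K\gamma\varsigma\|S\|\le\frac{1-\rho}4\|S\|^2+K'\gamma^2\varsigma^2$ and $\varsigma^2\ge1-m(z)$. For small $\gamma$,

$$\Lambda^+\le(1-c_\omega\gamma)\Lambda+\gamma\langle\nabla m(z),\bar n\rangle+K\gamma^2\|n\|^2.$$

Apply Lemma 2 to the martingale $\theta\sum_t\gamma\langle\nabla m(z^{(t)}),\bar n^{(t)}\rangle$. The middle term then sums to at most $2\nu$ in absolute value over every interval. Summation by parts and direct summation give, respectively,

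$$\Lambda^{(r)}\le(1-c_\omega\gamma)^{r-\tau}\Lambda^{(\tau)}+K\nu,\qquad c_\omega\gamma\sum_{t=\tau}^{r-1}\Lambda^{(t)}\le\Lambda^{(\tau)}+K\nu.\tag{13}$$

Since $\Lambda^{(\tau)}\le1-\omega/2+K(\gamma+\nu)^2$, the first bound keeps $m(z)\ge\omega/4$.

To control the norm, we use $\langle x_i,g_i\rangle=0$:

$$\|z^+\|^2-\|z\|^2=\frac{2\gamma}N\sum_i\langle x_i-z,g_i\rangle+\gamma^2\|\bar g\|^2=O\big(\|S\|^2+\gamma^2\|G\|^2\big).$$

Since $\|G\|^2\le K\Lambda+2\|n\|^2$, Eqs. (12) and (13) bound the total change by $K((\gamma+\nu)^2+\gamma/c_\omega)$. This closes the induction. Finally,

$$1-m(x_i)\le1-m(z)+K(\varsigma\|S\|+\|S\|^2)\le K\Lambda.\qquad∎$$

**Proof of Theorem 1.** Let $D^{(r)}=\alpha^{(0)}+\sum_{t=1}^{r-1}(U+\Gamma V)(\alpha^{(t)})$. In both cases, $U+\Gamma V$ and $U+V$ are within constant factors of $v$.

Suppose rounds $0,\dots,r-1$ are regular. Then $D$ is nondecreasing up to round $r$. Taking the $\theta$-component of Eq. (10) and using $|M_\theta|\le\omega\alpha^{(0)}$, we obtain

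$$|\alpha^{(t)}-D^{(t)}|\le K\omega\Big(D^{(t)}+\max_{t'\le t}\alpha^{(t')}\Big)\qquad(t\le r).$$

For small $\omega$, this implies $\max_{t\le r}\alpha^{(t)}\le2D^{(r)}$. Substituting back gives

$$|\alpha^{(r)}-D^{(r)}|\le\tfrac14D^{(r)},\qquad\|z^{(r)}-x^{(0)}\|\le\tfrac54D^{(r)}+\nu.$$

Since $\alpha^{(r)}\le2\omega$, we have $D^{(r)}\le3\omega$ and hence $\|z^{(r)}-x^{(0)}\|\le5\omega$. Also, $\alpha^{(r)}\ge\frac34\alpha^{(0)}$. Thus the first irregular round $\tau$, if there is one, has $\alpha^{(\tau)}>\omega$ and satisfies the hypotheses of Lemma 5.

Before round $\tau$, we have $|m(x_i^{(r)})|\le3D^{(r)}$. For $r\ge1$, we also have

$$v(D^{(r)})/K\le D^{(r+1)}-D^{(r)}\le Kv(D^{(r)})\le D^{(r)}/2.$$

Hence $D$ crosses an interval $[t,2t]$ in $\Theta(t/v(t))$ rounds. The sum of these times over the dyadic scales between $d^{-1/2}$ and $1$ is $\Theta(T)$. Consecutive terms have ratios bounded above and below, uniformly in $\gamma$. Adding or removing a bounded number of scales at either end therefore changes the sum by a bounded factor.

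By Eq. (6), for large $d$, the sequence $D$ needs $\Omega(T)$ rounds to reach $\min\{\varepsilon/3,\omega/2\}$. This proves the first claim. Likewise, $\tau=O(T)$ if the run lasts that long. The constants in these two bounds depend on $\varepsilon$ and $\delta$.

Choose $\nu$ so that $K\nu\le\varepsilon/2$ in Lemma 5. Every node then has overlap at least $1-\varepsilon$ after a further $(c_\omega\gamma)^{-1}\log(2K/\varepsilon)$ rounds. This is $O(T)$, because $v\le2\gamma$ implies $T\ge1/(4\gamma)$. Taking $K_*$ large completes the proof. ∎

**Proof of Theorem 2.** With full gradients, Lemma 4 applies with $\nu=0$, $M=0$, and any horizon. Since $2\ell-2<k$ and $\gamma$ is fixed, $U\le\omega V$ on $(0,2\alpha^{(0)}]$ for large $d$. On this interval, $U+\Gamma V\le-|\Gamma|V/2$.

Suppose rounds $t<r$ are regular and satisfy $\alpha^{(t)}\le2\alpha^{(0)}$. Let $Z=-\sum_{t=1}^{r-1}(U+\Gamma V)(\alpha^{(t)})\ge0$. Lemma 4 gives $0<\alpha^{(r)}\le4\alpha^{(0)}$ and

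$$\|z^{(r)}-x^{(0)}+Z\theta\|\le K\omega(Z+\alpha^{(0)}).$$

Taking the $\theta$-component yields

$$0<\alpha^{(r)}\le\alpha^{(0)}-Z+K\omega(Z+\alpha^{(0)}).$$

For small $\omega$, it follows that $Z\le2\alpha^{(0)}$, $\alpha^{(r)}\le2\alpha^{(0)}$, and $\|z^{(r)}-x^{(0)}\|\le3\alpha^{(0)}$. Round $r$ is therefore regular for large $d$, and the induction continues. Hence $|m(x_i^{(r)})|\le4\alpha^{(0)}\le4/(\kappa\sqrt d)$ for all $i$ and $r$. ∎
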